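# Robust Bayesian Recourse with Arbitrary Component Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Bayesian recourse of Nguyen et al. (2022) minimizes the ratio of an optimistic to a pessimistic likelihood over Wasserstein balls of Gaussian mixtures. Their main theorems reduce both likelihoods to two-dimensional non-convex subproblems, provided that every nominal covariance equals $\sigma^2I$. We give exact reductions for arbitrary nominal covariances. The optimistic subproblem becomes convex once one scalar is fixed. The pessimistic subproblem becomes convex once at most $\lceil25\varepsilon^2/\sigma^2\rceil$ scalars are fixed, where $\varepsilon$ is the radius and $\sigma^2$ is the smallest nominal eigenvalue. This bound is independent of the dimension and the condition number, and in the isotropic case one scalar suffices. We obtain globally certified evaluations of both likelihoods and extend them to Wasserstein distances of every order.

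## 1 Introduction

A person who is refused a loan by a classifier wants to know what to change. A recourse answers this question (Ustun et al., 2019). Acting on it takes time, so the advice should remain valid after the classifier is retrained. Upadhyay et al. (2021) and Nguyen et al. (2023) seek this protection by perturbing the parameters of a linear model or surrogate. Nguyen et al. (2022) instead represent each predicted class by a Gaussian mixture and minimize the worst-case posterior odds over nearby mixtures.

Their Theorems 5.1 and 5.2, which evaluate this worst case, rest on rotational symmetry. When the nominal covariance is $\sigma^2I$, the adversary can rotate its covariance at no cost, so only eigenvalues matter. This argument does not apply to kernels with a full bandwidth matrix or to fitted mixtures. Whitening does not help, because it changes the transport cost. Moreover, the two-dimensional subproblems are non-convex and are solved only to stationarity.

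**Contributions.** We remove the isotropy assumption and solve the likelihood problems globally.

- Theorem 4.1 reduces the optimistic subproblem to a search over one scalar, for every covariance and radius.
- Theorem 4.2 reduces the pessimistic subproblem to a search over at most $\lceil25\varepsilon^2/\sigma^2\rceil$ scalars, and never more than one per distinct eigenvalue. No search is needed in sufficiently high dimension.
- Theorem 4.3 bounds the number of convex programs needed for a prescribed relative error. Corollary 4.5 covers Wasserstein distances of finite order.

**Notations.** The Euclidean and operator norms are written $\|\cdot\|$, and $\succeq$ is the semidefinite order. For an index set $J$, $\mathbb R^J$ is the subspace of vectors in $\mathbb R^p$ supported on $J$. Square roots of vectors are entrywise, and $t_+=\max\{t,0\}$.

## 2 Robust Bayesian Recourse

For each predicted label $y\in\{0,1\}$, where $1$ is favorable, we are given a class proportion $\gamma_y>0$ and a finite nominal mixture
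$$\widehat{\mathbb P}_y=\sum_{i\in\mathcal I_y}\omega_i\,\mathcal N(\hat x_i,S_i),\qquad \omega_i>0,\quad\sum_{i\in\mathcal I_y}\omega_i=1,\quad S_i\succ0.$$
Let $L(x,\mathbb Q)$ be the density of a mixture $\mathbb Q$ at $x\in\mathbb R^p$. A robust Bayesian recourse minimizes, over the admissible points $x$,
$$F(x)=\frac{\gamma_0\max\{L(x,\mathbb Q):\mathbb Q\in\mathbb B_{\varepsilon_0}(\widehat{\mathbb P}_0)\}}{\gamma_1\min\{L(x,\mathbb Q):\mathbb Q\in\mathbb B_{\varepsilon_1}(\widehat{\mathbb P}_1)\}}.$$
The maximum is the *optimistic likelihood* and the minimum is the *pessimistic likelihood*. We study their evaluation at a given $x$.

## 3 Ambiguity Sets around General Gaussian Mixtures

The ground cost is the type-2 Wasserstein distance between Gaussians:
$$c((\mu,\Sigma),(\hat x,S))^2=\|\mu-\hat x\|^2+B_S(\Sigma),\qquad B_S(\Sigma)=\operatorname{Tr}\big[\Sigma+S-2(S^{1/2}\Sigma S^{1/2})^{1/2}\big].$$

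**Definition 3.1 (Ambiguity set).** Let $\varepsilon>0$. Consider Gaussian mixtures with mixing measure $\sum_{i\in\mathcal I_y}\omega_i\lambda_i$, where $\lambda_i$ is a probability measure on $\mathbb R^p\times\{\Sigma\succeq S_i\}$. Write $c_i=c(\cdot,(\hat x_i,S_i))$. Such a mixture belongs to $\mathbb B_\varepsilon(\widehat{\mathbb P}_y)$ if $c_i\le\varepsilon$ holds $\lambda_i$-almost surely for every $i$. For $1\le q<\infty$, it belongs to $\mathbb B^q_\varepsilon(\widehat{\mathbb P}_y)$ if $\sum_i\omega_i\int c_i^q\,d\lambda_i\le\varepsilon^q$.

As in Nguyen et al. (2022), a perturbed covariance is bounded below by the nominal one. If all $S_i$ coincide, splitting a coupling along the nominal atoms shows that these sets are the type-$\infty$ and type-$q$ Wasserstein balls of mixing measures. With $S_i=\sigma^2I$ and uniform weights, $\mathbb B_\varepsilon$ is exactly their ambiguity set.

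**Remark 3.2 (Transport between mixtures).** Transport between mixing measures with this ground cost is due to Chen et al. (2019) and Delon and Desolneux (2020). Dey and Mehrotra (2026) use a type-2 ball of this kind for chance constraints, which they treat by a cutting-surface method.

## 4 Computation

Both likelihoods separate over the components. We therefore fix a component and the radius $\varepsilon$ of its class, and we usually omit the index $i$.

Put $z=x-\hat x$. Choose an orthonormal basis in which $S=\operatorname{diag}(s_1,\dots,s_p)$ with $s_1\le\dots\le s_p$. Within each eigenspace, choose the basis so that the projection of $z$ is a nonnegative multiple of the first basis vector, and call that vector's index *leading*. In particular, $z\ge0$. Set
$$A=S^{1/2},\quad a_j=\sqrt{s_j},\quad\sigma=a_1,\quad\rho=\varepsilon/\sigma,\quad\kappa=s_p/s_1,\quad B=B_S.$$
The admissible mean shifts and covariances form the compact convex set
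$$\mathcal C=\{(\delta,\Sigma):\Sigma\succeq S,\ \|\delta\|^2+B(\Sigma)\le\varepsilon^2\}.$$

### 4.1 Reformulations and Global Routines

Nguyen et al. (2019) compute optimistic Gaussian likelihoods over Fisher–Rao and Kullback–Leibler balls, and Nguyen et al. (2020) do so for a moment divergence. Both papers set the Wasserstein distance aside because of the resulting non-convexity. The closest results that we know of are Theorems 5.1 and 5.2 of Nguyen et al. (2022), which treat the case $S=\sigma^2I$ of the next two theorems.

For $u\in\mathbb R^p_+$, put $b(u)=B(S+\sqrt u\sqrt u^\top)$. For $\beta\ge1$, define
$$V(\beta)=\min_{\theta\ge0,\,u\ge0,\,\delta}\Big\{\theta+\sum_j\frac{(z_j-\delta_j-\sqrt{\theta u_j})_+^2}{s_j}\ :\ \|\delta\|^2+b(u)\le\varepsilon^2,\ \ 1+\sum_j\frac{u_j}{s_j}\le\beta\Big\}.\tag{1}$$

**Theorem 4.1 (Optimistic likelihood).** Problem (1) is a convex program. For each $i\in\mathcal I_0$, let
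$$\alpha_i^-=\tfrac12\log\det S+\tfrac12\min_{1\le\beta\le(1+\rho)^2}\{\log\beta+V(\beta)\}.$$
Then
$$\max\{L(x,\mathbb Q):\mathbb Q\in\mathbb B_{\varepsilon_0}(\widehat{\mathbb P}_0)\}=(2\pi)^{-p/2}\sum_{i\in\mathcal I_0}\omega_i\exp(-\alpha_i^-).$$

For the pessimistic likelihood, define
$$\Phi(w)=\max_{(\delta,\Sigma)\in\mathcal C}\Big\{\tfrac12\log\det\Sigma+w^\top(z+\delta)-\tfrac12w^\top\Sigma w\Big\}.\tag{2}$$
For each $w\in\mathbb R^p$ this is a convex program. Let
$$\bar\tau=\min_{1\le m<p}\frac{\varepsilon}{\sqrt m}\Big(a_{m+1}+\frac{\varepsilon}{\sqrt m}\Big),\qquad\bar s=\max\Big\{4\bar\tau,\ 2\bar\tau+\frac{\bar\tau^2}{\sigma^2}\Big\},$$
with $\bar\tau=\infty$ if $p=1$. Put $J=\{j:s_j\ge\bar s\}$, let $K$ be the set of leading indices outside $J$, and let $k=|K|$.

**Theorem 4.2 (Pessimistic likelihood).** For every $v\in\mathbb R^p$, the function $w\mapsto\Phi(v+w)$ is concave on $\mathbb R^J$. For each $i\in\mathcal I_1$, let
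$$\alpha_i^+=\max_{v\in\mathbb R^K}\ \max_{w\in\mathbb R^J}\Phi(v+w).\tag{3}$$
Then
$$\min\{L(x,\mathbb Q):\mathbb Q\in\mathbb B_{\varepsilon_1}(\widehat{\mathbb P}_1)\}=(2\pi)^{-p/2}\sum_{i\in\mathcal I_1}\omega_i\exp(-\alpha_i^+).$$
The dimension of the outer search satisfies
$$k\le\min\big\{\lceil25\rho^2\rceil,\ \text{number of distinct eigenvalues of }S\big\},$$
and $k=0$ whenever $p\ge1+25\kappa\rho^2$.

In the isotropic case, each subproblem thus has at most one non-convex variable instead of two.

**Numerical routines.** We measure work by the number of convex programs solved, counting an inner maximization in (3) as one program.

**Theorem 4.3 (Certified evaluation).** Let $0<\eta\le1/2$. For each component, one can find an admissible Gaussian whose density at $x$ is within a factor $e^\eta$ of the global optimum. The number of convex programs required is at most:

(a) $\lceil\log(1+\rho)/\sqrt\eta\rceil$ for the optimistic subproblem;

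(b) $\lceil3\rho(1+\rho)\sqrt{k/\eta}\rceil^k$ for the pessimistic subproblem, read as $1$ if $k=0$;

(c) alternatively, $\exp\big(C\log(2+\rho)\log^2(\Lambda/\eta)\big)$ for the pessimistic subproblem, where $\Lambda=2+\rho+\|A^{-1}z\|$ and $C$ is an absolute constant.

The odds ratio $\widehat F$ of the resulting mixtures satisfies $\widehat F\le F(x)\le e^{2\eta}\widehat F$.

Since $k\le\lceil25\rho^2\rceil$, all three counts have bounds that involve neither $p$ nor $\kappa$. Count (b) is polynomial when either $\rho$ or the number of distinct eigenvalues is bounded. Count (c) is quasi-polynomial in $\Lambda/\eta$ without either restriction.

**Remark 4.4 (The non-convexity is real).** Take $z=0$, so that $\Phi$ is even. Lemma B.1(iii) gives $\Phi(0)\le\frac12\log\det S+\rho\sqrt p$. For any unit vector $n$, the choice $(\delta,\Sigma)=(\varepsilon n,S)$ gives
$$\Phi(\varepsilon n/s_p)\ge\tfrac12\log\det S+\rho^2/(2\kappa).$$
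If $p<\rho^2/(4\kappa^2)$, then $\Phi$ is therefore concave on no line through the origin. Taking distinct eigenvalues with $\kappa$ near $1$ shows that making $\Phi$ concave can require fixing order $\rho^2$ coordinates.

The same example defeats local search. For $S=\sigma^2I$ and $z=0$, projected gradient descent on the two-dimensional pessimistic subproblem of Nguyen et al. (2022) never moves the mean if it starts at the nominal point. It then overestimates the pessimistic likelihood by a factor of at least $\exp(\rho^2/2-\rho\sqrt p)$.

**Corollary 4.5 (Finite Wasserstein order).** Let $1\le q<\infty$ and $0<\eta\le1/2$, and put
$$R=\max_{i\in\mathcal I_y}\max\{\varepsilon(\omega_i\eta)^{-1/q},\ \|x-\hat x_i\|\}.$$
The supremum and infimum of $L(x,\cdot)$ over $\mathbb B^q_\varepsilon(\widehat{\mathbb P}_y)$ can each be found within a factor $e^{4\eta}$. It suffices to apply Theorem 4.3 to each component at $O(p(1+R/\sigma)^4/\eta)$ radii in $(0,R]$ and then solve one linear program.

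### 4.2 Outline of the Proofs

Complete proofs are in the appendices. Write
$$\ell(r,\Sigma)=\tfrac12\log\det\Sigma+\tfrac12r^\top\Sigma^{-1}r,$$
so that the density of $\mathcal N(\mu,\Sigma)$ at $x$ is $(2\pi)^{-p/2}e^{-\ell(x-\mu,\Sigma)}$. The first step is the same as in Nguyen et al. (2022, Lemma 5.3).

**Lemma 4.6 (Separability).** The optimistic likelihood is attained by replacing each component with one Gaussian that minimizes $\ell(z+\delta,\Sigma)$ over $\mathcal C$. The pessimistic likelihood is attained in the same way by maximizers.

The optimistic adversary needs only a rank-one change of covariance. We then square the coordinates, a device familiar from Ben-Tal and Teboulle (1996). The convexity of $b$ comes from a logarithmic integral for the square root. Shu (2026) uses this integral to prove a closely related concavity statement in work on the Procrustes problem.

For the pessimistic problem, we dualize the transport budget. For $\tau>0$, put
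$$G_\tau(w)=\max_{\Sigma\succeq S}\tfrac12\big\{\log\det\Sigma-w^\top\Sigma w-B(\Sigma)/\tau\big\},$$
$$\Phi_\tau(w)=w^\top z+\frac{\varepsilon^2}{2\tau}+\frac\tau2\|w\|^2+G_\tau(w).$$
Whatever $w$ is, the adversary gains from inflating the covariance in the directions orthogonal to $w$. This keeps the price $1/(2\tau)$ of transport high.

**Proposition 4.7 (Uniform multiplier bound).** For every $w$, we have $\Phi(w)=\min_{0<\tau\le\bar\tau}\Phi_\tau(w)$.

A high price makes the objective concave in all directions of large nominal variance. This is the main step.

**Proposition 4.8 (Partial concavity).** The function $\Phi_\tau$ is concave along every direction supported on $\{j:s_j\ge\max(4\tau,\,2\tau+\tau^2/\sigma^2)\}$.

For Theorem 4.3(c), we show that the remaining coordinates matter mainly through a few moments. This follows from the next result.

**Proposition 4.9 (Analytic form of the gradient).** For every $\tau$ and $w$, there is a holomorphic function $h$ on the sector $|\arg a|<\pi/6$ such that
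$$\partial_jG_\tau(w)=-h(a_j)w_j\quad\text{for all }j,\qquad|h(a)|\le6(|a|^2+\tau).$$

**Conclusions.** The dimension-free reduction behind robust Bayesian recourse does not need isotropy, and both likelihoods can be evaluated with a global certificate. Our proofs use the covariance lower bound in Definition 3.1. We do not obtain a polynomial bound for the pessimistic likelihood when both $\rho$ and the number of distinct eigenvalues are unbounded. We also make no global claim about the outer minimization over $x$.

## A Proofs of Section 4

The standard properties of $B$ used below are collected in Lemma B.1.

**Proof of Lemma 4.6.** The likelihood is linear in the measures $\lambda_i$, which are constrained separately. Each integral is optimized by a point mass at an optimizer of its continuous integrand over a compact set. ∎

**Proof of Theorem 4.1.** Apply the identity $\sqrt y=\pi^{-1}\int_0^\infty\log(1+y/t^2)\,dt$ to the eigenvalues of $S^2$ and of $S^2+A\sqrt u\sqrt u^\top A$. The matrix determinant lemma gives
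$$b(u)=\sum_ju_j-\frac2\pi\int_0^\infty\log\Big(1+\sum_j\frac{s_ju_j}{s_j^2+t^2}\Big)dt.$$
Hence $b$ is convex. It is also nondecreasing in each coordinate, because $\frac2\pi\int_0^\infty s_j(s_j^2+t^2)^{-1}dt=1$. Since $\sqrt{\theta u_j}$ is concave and $t\mapsto t_+^2$ is convex and nondecreasing, (1) is a convex program.

By Lemma 4.6 and the symmetry $\delta\mapsto-\delta$, it remains to show that $\alpha^-=\min_{\mathcal C}\ell(z-\delta,\Sigma)$.

Take $(\delta,\Sigma)\in\mathcal C$, and put $r=z-\delta$, $P=\Sigma-S$ and $w=\Sigma^{-1}r$. Let $v=Pw/\sqrt{w^\top Pw}$, with $v=0$ if $Pw=0$. Then $vv^\top\preceq P$ by Cauchy–Schwarz, and $(S+vv^\top)w=r$. Replacing $\Sigma$ by $S+vv^\top$ thus preserves the quadratic term of $\ell$, and it increases neither the determinant nor $B$.

After this replacement,
$$\frac{\det\Sigma}{\det S}=1+\sum_j\frac{v_j^2}{s_j}=:\beta,\qquad r^\top\Sigma^{-1}r=\min_{\xi\in\mathbb R}\Big\{\xi^2+\sum_j\frac{(r_j-\xi v_j)^2}{s_j}\Big\}.\tag{4}$$
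Here $\beta$ is the largest eigenvalue of $A^{-1}\Sigma A^{-1}$, so $\beta\le(1+\rho)^2$. With $\theta=\xi^2$ and $u_j=v_j^2$, we have $|r_j-\xi v_j|\ge(r_j-\sqrt{\theta u_j})_+$. This proves $\ell\ge\alpha^-$.

Conversely, take $(\theta,u,\delta)$ feasible in (1). First replace each $\delta_j$ by $(\delta_j)_+$. Then, wherever $\delta_j+\sqrt{\theta u_j}>z_j$, scale $(\delta_j,\sqrt{u_j})$ down until equality holds. These steps preserve feasibility, do not increase the objective, and make the positive parts redundant. By (4), the admissible Gaussian $\mathcal N(\hat x+\delta,S+\sqrt u\sqrt u^\top)$ has $2\ell$ at most $\log\det S+\log\beta$ plus the objective of (1). ∎

The next three proofs use the optimality conditions for $G_\tau(w)$.

**Lemma A.1 (Optimality conditions).** The problem defining $G_\tau(w)$ has a unique maximizer $\Sigma$. The function $G_\tau$ is continuously differentiable, with $\nabla G_\tau(w)=-\Sigma w$. Let $Y=\Sigma^{-1}$, and let $T\succ0$ solve $T\Sigma T=S$. There is a matrix $Z\succeq0$ such that
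$$Y+Z=ww^\top+(I-T)/\tau\succeq ww^\top,\qquad Z(\Sigma-S)=0.\tag{5}$$
Moreover, $y=(Y+Z)^{-1}w$, $g=Yy$ and $\chi=1-y^\top Zy$ satisfy
$$w=g+Zy,\qquad g^\top\Sigma g\le\chi\le1.\tag{6}$$

*Proof.* The objective is strictly concave. It tends to $-\infty$ as $\operatorname{Tr}\Sigma\to\infty$, uniformly in $w$. The first two claims follow from this and Danskin's theorem.

The equalities in (5) are the first-order conditions, since $\nabla B=I-T$. The inequality follows from $T\preceq I$. It gives $(w^\top y)^2\le y^\top(Y+Z)y=w^\top y$, so $y^\top Yy+y^\top Zy\le1$. This proves (6). ∎

**Proof of Proposition 4.7.** The point $(0,S)$ satisfies the budget constraint strictly, so (2) has a Lagrange multiplier for this constraint. The multiplier is positive, because (2) is unbounded without the budget. Write it as $1/(2\tau)$. Maximizing the Lagrangian over $\delta$ gives
$$\Phi(w)=\Phi_\tau(w)=\min_{\tau'>0}\Phi_{\tau'}(w).$$
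The optimal covariance in (2) is the matrix $\Sigma$ of Lemma A.1, so $B(\Sigma)\le\varepsilon^2$. We must show $\tau\le\bar\tau$, and we may assume $p\ge2$.

Put $N=I-T$. For $v\perp w$, (5) and Cauchy–Schwarz give
$$\tau\,v^\top Yv\le v^\top Nv\le(v^\top Yv)^{1/2}(v^\top N\Sigma Nv)^{1/2}.$$
Thus $v^\top N\Sigma Nv\ge\tau^2v^\top Yv$. Let $d_1\le\dots\le d_p$ be the eigenvalues of $\Sigma^{1/2}$. Summing over $p-1$ orthonormal vectors orthogonal to $w$ gives
$$\varepsilon^2\ge B(\Sigma)=\operatorname{Tr}(N\Sigma N)\ge\tau^2(\operatorname{Tr}Y-\|Y\|)=\tau^2\sum_{j\ge2}d_j^{-2}.$$

Fix $1\le m<p$. Since $\sum_j(d_j-a_j)^2\le\varepsilon^2$, the average of $d_2,\dots,d_{m+1}$ is at most $a_{m+1}+\varepsilon/\sqrt m$. Jensen's inequality yields $\varepsilon^2\ge\tau^2m\,(a_{m+1}+\varepsilon/\sqrt m)^{-2}$, as required. ∎

The substitution $(S,\Sigma,w)\mapsto(S/\tau,\Sigma/\tau,\sqrt\tau\,w)$ turns $G_\tau$ into $G_1$ plus a constant. We therefore take $\tau=1$ in the next two proofs.

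**Proof of Proposition 4.8.** Put $\zeta=1/\max\{4,\,2+1/s_1\}$. Fix $w$, with the objects of Lemma A.1, and fix a nonzero direction $\Delta$ supported on $\{j:s_j\ge1/\zeta\}$. Scale it so that $\Delta^\top\Sigma\Delta=1$. Then
$$\|\Delta\|^2\le\zeta\,\Delta^\top S\Delta\le\zeta,\qquad\Delta^\top S^{-1}\Delta\le\zeta^2.\tag{7}$$
By Lemma B.2, it suffices to bound $2G_1(w+t\Delta)+\|w+t\Delta\|^2$ from above by a smooth function that touches it at $t=0$ and has a nonpositive $t^2$ coefficient.

*Step 1: a dual bound.* Suppose that $Y',T'\succ0$ and $Z'\succeq0$ satisfy $Y'+T'+Z'=I+w'w'^\top$. For every $\Sigma'\succeq S$,
$$\begin{aligned}\log\det\Sigma'&\le\operatorname{Tr}(Y'\Sigma')-\log\det Y'-p,\\-B(\Sigma')&\le\operatorname{Tr}[(T'-I)\Sigma']+\operatorname{Tr}[(T'^{-1}-I)S],\\0&\le\operatorname{Tr}[Z'(\Sigma'-S)].\end{aligned}$$
Adding these inequalities and subtracting $w'^\top\Sigma'w'$ gives
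$$2G_1(w')\le-\log\det Y'+\operatorname{Tr}[S(T'^{-1}-Z'-I)]-p.\tag{8}$$
Equality holds at $(w,Y,T,Z)$.

*Step 2: a feasible dual curve.* Take a decomposition $g=g_Y+g_T$, to be chosen in Step 3. Put $E_Y=\Delta g_Y^\top+g_Y\Delta^\top$ and $E_T=\Delta g_T^\top+g_T\Delta^\top$. Define
$$Y_t=Y+tE_Y+t^2\chi\Delta\Delta^\top,\qquad T_t=T+tE_T,\qquad Z_t=(I+t\Delta y^\top)Z(I+ty\Delta^\top).$$
By (6), these matrices sum to $I+(w+t\Delta)(w+t\Delta)^\top$. They are admissible in (8) for small $|t|$.

Add $\|w+t\Delta\|^2$ to the right side of (8) and expand, using $T^{-1}ST^{-1}=\Sigma$. The coefficient of $t^2$ is
$$Q=\|\Delta\|^2-(1-\chi)\Delta^\top S\Delta-\chi+W,\tag{9}$$
where
$$W=\tfrac12\operatorname{Tr}(\Sigma E_Y\Sigma E_Y)+\operatorname{Tr}(\Sigma E_TT^{-1}E_T).$$

*Step 3: the choice of decomposition.* Let $e=\Sigma^{1/2}\Delta$, which is a unit vector, and let $H=\Sigma^{-1/2}T^{-1}\Sigma^{-1/2}$. From $T\Sigma T=S$ we get $H^2=\Sigma^{-1/2}S^{-1}\Sigma^{-1/2}$. Together with (7), this gives
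$$\|H\|\le1/s_1,\qquad\|He\|\le\zeta.$$
For $c'\in\mathbb R$ and $n'\perp e$, the matrix $E=2c'ee^\top+en'^\top+n'e^\top$ therefore satisfies
$$\begin{aligned}\operatorname{Tr}(HE^2)&=n'^\top Hn'+(He)^\top\big[(4c'^2+\|n'\|^2)e+4c'n'\big]\\&\le\|n'\|^2/s_1+\zeta\,(4c'^2+3\|n'\|^2).\end{aligned}\tag{10}$$
The last step uses $(4c'^2+\|n'\|^2)^2+16c'^2\|n'\|^2\le(4c'^2+3\|n'\|^2)^2$.

Write $\Sigma^{1/2}g=ce+n$ with $n\perp e$. By (6), $c^2+\|n\|^2\le\chi$. Choose
$$\Sigma^{1/2}g_T=\tfrac c2e+\zeta n,\qquad\Sigma^{1/2}g_Y=\tfrac c2e+(1-\zeta)n.$$
The first term of $W$ equals $c^2/2+(1-\zeta)^2\|n\|^2$. The second is the left side of (10) with $c'=c/2$ and $n'=\zeta n$. Hence
$$W\le\big(\tfrac12+\zeta\big)c^2+\big[1-2\zeta+\zeta^2(1+1/s_1+3\zeta)\big]\|n\|^2\le(1-\zeta)\chi,$$
because $\zeta\le1/4$ and $\zeta(2+1/s_1)\le1$. Substituting into (9) and using (7), we conclude that
$$Q\le(1-\chi)\big(\|\Delta\|^2-\Delta^\top S\Delta\big)+\chi\big(\|\Delta\|^2-\zeta\big)\le0.\qquad∎$$

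**Proof of Proposition 4.9.** On the sector, put $d=(a+\sqrt{a^2+4})/2$, with the principal square root. Then $d^{-2}+a/d=1$ and $d^2-a^2=1+a/d$. Define
$$M(a)=\frac{Y}{d^2}+\Big(d^2T^{-1}+\frac da\Sigma\Big)^{-1}+\frac{Z}{d^2-a^2},\qquad h(a)=d^2-w^\top M(a)^{-1}w.$$

We first check that $h$ is well defined and obeys the bound. The argument of $d$ lies between $0$ and $\arg a$, and $1\le|d|\le|a|+1$. It follows that $\operatorname{Re}d^{-2}\ge1/(2|d|^2)$ and $|a/d|=|1-d^{-2}|\le1$. The latter gives $\operatorname{Re}[(1+a/d)^{-1}]\ge1/2$.

The matrix $d^2T^{-1}+(d/a)\Sigma$ has a positive definite Hermitian part, and so does its inverse. The Hermitian part of $M(a)$ is therefore at least $(Y+Z)/(2|d|^2)$. Thus $M(a)$ is invertible and $h$ is holomorphic. For $\xi=M(a)^{-1}w$, (5) gives
$$|w^\top\xi|\ge\operatorname{Re}(\xi^*M(a)\xi)\ge|w^\top\xi|^2/(2|d|^2).$$
Hence $|h(a)|\le3|d|^2\le6(|a|^2+1)$.

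Now take $a=a_j$ and $v=(d^2I-\Sigma)e_j$, where $e_j$ is the $j$th basis vector. The relations $Z\Sigma=ZS$ and $\Sigma T=T^{-1}S$ give
$$\frac{Yv}{d^2}=(Y-d^{-2}I)e_j,\qquad\frac{Zv}{d^2-a^2}=Ze_j,\qquad\Big(d^2T^{-1}+\frac da\Sigma\Big)\Big(T-\frac adI\Big)e_j=v.$$
Consequently, $M(a)v=(Y+T+Z-I)e_j=w_jw$. Multiplying by $w^\top M(a)^{-1}$ yields
$$d^2w_j-(\Sigma w)_j=w_j\,w^\top M(a)^{-1}w.$$
This says $(\Sigma w)_j=h(a_j)w_j$, and Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.2.** By Proposition 4.8, every $\Phi_\tau$ with $\tau\le\bar\tau$ is concave along $\mathbb R^J$. By Proposition 4.7, so is their minimum $\Phi$.

Since $\frac12r^\top\Sigma^{-1}r=\max_w\{w^\top r-\frac12w^\top\Sigma w\}$, we have
$$\max_{\mathcal C}\ell(z+\delta,\Sigma)=\max_w\Phi(w).$$
The function $\Phi(w)-w^\top z$ is invariant under orthogonal maps that commute with $S$. Rotating the part of $w$ in each eigenspace onto the leading basis vector therefore does not decrease $\Phi$. So some maximizer is nonnegative and supported on leading indices. With Lemma 4.6, this proves the formula for the likelihood.

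By construction, $k$ is at most the number of distinct eigenvalues. Let $m=\lceil25\rho^2\rceil$. If $m\ge p$, then $k\le m$ trivially. Otherwise $\varepsilon/\sqrt m\le\sigma/5$, so $\bar\tau\le0.24\,\sigma a_{m+1}$. This gives $\bar s\le0.96\,s_{m+1}$, and hence $k\le m$.

Finally, suppose that $p-1\ge25\kappa\rho^2$ and take $m=p-1$. Then $\varepsilon/\sqrt m\le\sigma^2/(5a_p)$, so $\bar\tau\le0.24\,\sigma^2$. Thus $\bar s<s_1$ and $k=0$. ∎

## B Auxiliary Results

**Lemma B.1 (Bures cost).** Let $\Sigma\succ0$, and let $T\succ0$ solve $T\Sigma T=S$.

(i) We have $B(\Sigma)=\max_{T'\succ0}\operatorname{Tr}[(I-T')\Sigma+(I-T'^{-1})S]$, with unique maximizer $T$. Hence $B$ is convex, $\nabla B=I-T$, and $B(\Sigma)=\operatorname{Tr}[(I-T)\Sigma(I-T)]$.

(ii) If $\Sigma\succeq S$, then $T\preceq I$. Hence $B$ is nondecreasing in the semidefinite order on $\{\Sigma\succeq S\}$.

(iii) If $B(\Sigma)\le\varepsilon^2$, then $\Sigma\preceq(1+\rho)^2S$, and the increasingly ordered eigenvalues $d_j$ of $\Sigma^{1/2}$ satisfy $\sum_j(d_j-a_j)^2\le\varepsilon^2$.

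*Proof.* The variational formula in (i) and the identity $B(\Sigma)=\min\{\|X-A\|_F^2:XX^\top=\Sigma\}$ are in Bhatia et al. (2019).

For (ii), if $Tv=tv$, then $t^2v^\top\Sigma v=v^\top Sv\le v^\top\Sigma v$.

For (iii), an optimal factor $X$ satisfies $\|X^\top v\|\le\|Av\|+\varepsilon\|v\|\le(1+\rho)\|Av\|$. The last claim follows from the inequality of Mirsky (1960): the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. ∎

**Lemma B.2 (Classical concavity test).** Let $\varphi:\mathbb R\to\mathbb R$ be continuous. Suppose that near every $t_0$ there is a $C^2$ function $\psi\ge\varphi$ with $\psi(t_0)=\varphi(t_0)$ and $\psi''(t_0)\le0$. Then $\varphi$ is concave.

*Proof.* Suppose that $\varphi$ falls below its chord $l$ on $[t_1,t_2]$. For small $\epsilon>0$, the function $\varphi(t)-l(t)+\epsilon(t-t_1)(t_2-t)$ has an interior minimum at some $t_0$. Replacing $\varphi$ by $\psi$ gives a local minimum with negative second derivative, a contradiction. ∎

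**Lemma B.3 (Bernstein; see Trefethen, 2013, Theorem 8.1).** Suppose that a function is holomorphic and bounded in modulus by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $r>1$. Then its $n$th Chebyshev coefficient has modulus at most $2Mr^{-n}$.

## C Global Algorithms and Recovery of the Adversarial Mixture

### C.1 Optimistic Likelihood Problem

**Proof of Theorem 4.3(a).** Divide $[0,2\log(1+\rho)]$ into $\lceil\log(1+\rho)/\sqrt\eta\rceil$ equal intervals, with midpoints $\log\beta_l$. For each $l$, replace $\log\beta$ in Theorem 4.1 by its tangent upper bound $\log\beta_l+\beta/\beta_l-1$. The resulting problem is jointly convex in $(\beta,\theta,u,\delta)$.

If $\beta^\star$ is optimal, then $t=\log(\beta^\star/\beta_l)$ satisfies $|t|\le\sqrt\eta$ for some $l$. The error of that tangent at $\beta^\star$ is $e^t-1-t\le t^2\le\eta$. The best of the solutions is therefore within $\eta$ of optimal. The last paragraph of the proof of Theorem 4.1 converts it into an admissible Gaussian. ∎

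### C.2 Pessimistic Likelihood Problem

It suffices to find $w$ with $\Phi(w)\ge\alpha^+-\eta$. An optimizer of (2) then gives a Gaussian $\mathcal N(\hat x-\delta,\Sigma)$ with $\ell(z+\delta,\Sigma)\ge\Phi(w)$.

**Proof of Theorem 4.3(b).** Let $w^\star\ge0$ be a maximizer of $\Phi$ supported on leading indices, and let $(\delta,\Sigma)$ attain $\Phi(w^\star)$. For this pair, $w^\star$ maximizes the quadratic in (2), so $\Sigma w^\star=z+\delta$. Keeping the pair fixed and using Lemma B.1(iii), we get
$$\Phi(w)\ge\alpha^+-\tfrac12(1+\rho)^2\|A(w-w^\star)\|^2.\tag{11}$$

We next locate $w^\star$. Apply Lemma A.1 at $w^\star$ and its optimal multiplier. By (5) and (6), $(\Sigma-S)w^\star=(\Sigma-S)g$. With $X=A^{-1}\Sigma A^{-1}$, this gives
$$Aw^\star-A^{-1}z=A^{-1}\delta-(X^{1/2}-X^{-1/2})X^{1/2}Ag.$$
The spectrum of $X$ lies in $[1,(1+\rho)^2]$, so $\|X^{1/2}-X^{-1/2}\|\le2\rho$. Also, $\|X^{1/2}Ag\|^2=g^\top\Sigma g\le1$. Therefore
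$$\|Aw^\star-A^{-1}z\|\le3\rho.\tag{12}$$

For each $j\in K$, divide $z_j/a_j+[-3\rho,3\rho]$ into $n=\lceil3\rho(1+\rho)\sqrt{k/\eta}\rceil$ equal intervals, and let $a_jv_j$ range over their midpoints. Solve the inner problem of (3) at each of the $n^k$ resulting points. By (11) and (12), the best value is at least
$$\alpha^+-\tfrac12(1+\rho)^2k(3\rho/n)^2\ge\alpha^+-\eta.\qquad∎$$

The next proof enumerates low-order moments, in the spirit of the covers of Daskalakis and Papadimitriou (2015).

**Proof of Theorem 4.3(c).** Part (b) suffices if $k\le1$. Assume $k\ge2$, and let $K'=K\setminus\{1\}$. Taking $m=1$ in the definition of $\bar\tau$ gives
$$\bar\tau\le\rho(1+\rho)\sigma a_2,\qquad\bar s\le(1+\rho)^4a_2^2.$$
With $\Gamma=\log(2+\rho)$, we can therefore write $a_j=a_2e^{\Gamma(1+t_j)}$ with $t_j\in[-1,1]$ for every $j\in K'$. Let $\mathsf T_n$ be the Chebyshev polynomials, and define
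$$U=\Big\{u\in\mathbb R_+^{K'}:\sum_js_ju_j\le9\Lambda^2\Big\},\qquad m_n(u)=a_2^2\sum_{j\in K'}u_j\mathsf T_n(t_j).$$
We have $|m_n|\le9\Lambda^2$ on $U$. By (12), the vector $u^\star=((w_j^\star)^2)_{j\in K'}$ belongs to $U$.

*Dependence on moments.* Put $r=1+1/(4\Gamma)$. The map $t\mapsto a_2e^{\Gamma(1+t)}$ sends the ellipse of Lemma B.3 into the region $|\arg a|\le1/4$, $|a|\le e^{1/4}\Lambda^2a_2$. For $\tau\le\bar\tau$, Proposition 4.9 gives $|\tau-h(a)|\le17\Lambda^4a_2^2$ in this region, uniformly in $w$.

Let $w,w'$ agree outside $K'$ and equal $\sqrt u,\sqrt{u'}$ on $K'$. The derivative of $\Phi_\tau(w)-w^\top z$ with respect to $u_j>0$ is $(\tau-h(a_j))/2$. Expand this derivative by Lemma B.3 and integrate along the segment from $u$ to $u'$. In the interior of the segment, each coordinate is positive or identically zero. The resulting bound is uniform in $\tau\le\bar\tau$, so Proposition 4.7 yields
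$$\big|\Phi(w)-\Phi(w')-(w-w')^\top z\big|\le17\Lambda^4\sum_{n\ge0}r^{-n}|m_n(u)-m_n(u')|.\tag{13}$$

*The algorithm.* Choose $N=O(\Gamma\log(\Lambda/\eta))$ so that the terms with $n>N$ contribute at most $\eta/4$ to (13) for all $u,u'\in U$. Cover the range of $(m_0,\dots,m_N)$ by closed cubes of side $\eta/(68\Lambda^4(1+4\Gamma))$. This takes $(\Lambda/\eta)^{O(N+1)}$ cubes. Since $\sum_nr^{-n}=1+4\Gamma$, the right side of (13) is at most $\eta/2$ whenever the moments of $u$ and $u'$ lie in the same cube.

For each cube, maximize the concave function $\sum_{j\in K'}z_j\sqrt{u_j}$ over the polytope of vectors $u\in U$ whose moments lie in that cube, discarding empty polytopes. Combine each maximizer with each point of a grid for the first coordinate, and solve the inner problem of (3). By (11) and (12), a grid of $O(\Lambda^2/\sqrt\eta)$ points ensures that rounding $w_1^\star$ loses at most $\eta/2$.

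After this rounding, replace $u^\star$ by the maximizer for its cube. This does not decrease $w^\top z$, so by (13) it loses at most another $\eta/2$. Optimizing over $\mathbb R^J$ can only help. The total number of programs is $\exp(O(\Gamma\log^2(\Lambda/\eta)))$. ∎

Summing the component bounds from (a)–(c) proves the assertion about $\widehat F$.

### C.3 Finite Wasserstein Order

**Proof of Corollary 4.5.** Let $f_i(r)$ be the optimistic or pessimistic density of component $i$ at radius $r$, according to the problem considered. An admissible mixture defines random radii $r_i=c_i$ with $\sum_i\omega_i\mathbb E r_i^q\le\varepsilon^q$. Its likelihood is at most $\sum_i\omega_i\mathbb Ef_i(r_i)$ in the optimistic case and at least this sum in the pessimistic case. Conversely, for finitely supported radii that meet the budget, the sum is attained by an admissible mixture. We show that the radii can be moved to a grid.

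First replace $r_i$ by $\min\{r_i,R\}$. The optimistic value is unchanged, because $f_i$ is constant for $r\ge\|x-\hat x_i\|$. In the pessimistic case, $f_i$ is nonincreasing, and Markov's inequality gives $\Pr(r_i>R)\le\eta$. The value therefore grows by a factor of at most $(1-\eta)^{-1}\le e^{2\eta}$.

Next let $0\le r'<r\le R$ and $t=(r'/r)^2$. If $(\delta,S+P)$ is admissible at radius $r$, convexity of the squared cost makes $(t\delta,S+tP)$ admissible at radius $r'$. By Lemma B.1(iii),
$$(1-t)\|A^{-1}\delta\|\le\frac{2(r-r')}{\sigma},\qquad(1-t)\|A^{-1}PA^{-1}\|\le\frac{2(r-r')}{\sigma}\Big(2+\frac R\sigma\Big).$$
Along the segment between these two pairs, $A^{-1}\Sigma A^{-1}\succeq I$ and $\|A^{-1}(z+\delta)\|\le2R/\sigma$. Differentiating $\ell$ along the segment and using the monotonicity of $f_i$ gives
$$|\log f_i(r)-\log f_i(r')|=O\big(p(1+R/\sigma)^3(r-r')/\sigma\big).$$

Rounding the radii down to a uniform grid of $O(p(1+R/\sigma)^4/\eta)$ points in $[0,R]$ thus preserves the budget and changes the value by a factor of at most $e^\eta$. Optimizing the probabilities of the grid points is a linear program. Its objective coefficients are explicit at radius $0$, and Theorem 4.3 supplies the others within a further factor $e^\eta$. The total error factor is at most $e^{4\eta}$. ∎
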